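\documentclass[journal,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{dft}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Nc}{\mathcal N}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\es}{e_{\rm s}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\erf}{erf}

\begin{document}

\title{Correcting an inexact perturbation:\\ sharp thresholds for high-dimensional Gaussian sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Gaussian vector of dimension $N$ and precision $Q$ can be drawn with one linear solve, given a perturbation whose covariance is exactly $Q$. We determine what can be done when this covariance has a small unknown relative error $\delta$ and the perturbation is accessible only through draws. In contrast with linear systems, there is no cheap iterative refinement. With $o(N)$ draws, products and exact solves, no algorithm improves asymptotically on the worst-case error of a single draw. If $\delta\sqrt N\to\infty$, at least $(1/6-o(1))N$ such calls are needed. For affine-invariant samplers we find all the thresholds: removing the first, second, third, fourth,\dots\ order in $\delta$ takes $N/4$, $N/3$, $4N/9$, $N/2$,\dots\ draws, and a moment matching algorithm attains each of them. Finally, among Markov updates that use $k=o(N)$ calls and remain exact when the perturbation law changes, the best worst-case spectral gap is $(4+o(1))k/N$.
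\end{abstract}

\section{Introduction}

\subsection{Context and problem statement}

In hierarchical Bayesian inversion, a Gibbs sampler repeatedly draws an image $x\in\R^N$ from a Gaussian conditional law whose precision $Q$ is too large to factorize. Products with $Q$ are cheap, and linear systems in $Q$ can often be solved efficiently. One solve gives the mean, so we take the target to be $\pi_Q=\Nc(0,Q^{-1})$. A second solve gives a sample, because $Q^{-1}\varepsilon\sim\pi_Q$ when $\varepsilon\sim\Nc(0,Q)$. This is the Perturbation-Optimization (PO) principle. Counted in solves, its cost depends neither on $N$ nor on the conditioning of $Q$.

F\'eron, Orieux and Giovannelli \cite{FOG} sought to remove the need for this particular perturbation. Their Gradient Scan Gibbs Sampler (GSGS) moves along a few directions built from a draw of $\varepsilon$, and is meant to be valid for any law $p(\varepsilon)$ of full support. They report that only $\Nc(0,Q)$ makes it competitive, and leave this sensitivity as an open problem.

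We study the question for all algorithms at once, in a setting that looks favorable. Products and exact solves are available, and so are draws from $\Nc(0,\Sigma)$, where $\Sigma$ is unknown but satisfies
\begin{equation}\label{eq:class}
(1-\delta)\Sigma\preceq Q\preceq(1+\delta)\Sigma,\qquad 0<\delta<1 .
\end{equation}
The worst-case total variation (TV) error of PO is then of order $\min(1,\delta\sqrt N)$. For a linear solver such a defect is harmless, since one step of iterative refinement replaces $\delta$ by $\delta^2$. We show that for a sampler the same improvement costs between $N/6$ and $N/4$ calls.

\subsection{Existing approaches}

Three families of methods are related to the problem.
\begin{enumerate}
\item PO \cite{PY,OFG} and its Metropolized version \cite{GMI} assume an exact perturbation. The Metropolis step corrects the truncation of the solve, and it uses the law of $\varepsilon$.
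\item Conjugate direction and polynomial samplers \cite{PF,FP} do without a draw from $\Nc(0,Q)$. With condition number $\kappa$, $O(\min(N,\sqrt\kappa\log N))$ products suffice, and nearly matching lower bounds are due to Chewi et al.\ \cite{Chewi} and to Zhou and Suzuki \cite{ZS}. These are the closest lower bounds known to us. They allow neither solves nor approximate samples. Solvers for shifted matrices reduce the dependence on $\kappa$ to a logarithm \cite{Liu}.
\item Hit-and-run and affine-invariant ensemble moves \cite{GW} are valid for a wide choice of direction laws. The GSGS aims at the same property.
\end{enumerate}

The invariance claimed in \cite[Proposition 2]{FOG} does not hold, because the directions depend on the current state. Take $Q=I$, $x\sim\pi_Q$, and one direction $d=x+\varepsilon$ with $\varepsilon\sim\Nc(0,I)$. Given $d$, we have $x\sim\Nc(d/2,I/2)$, so the component of $x$ along $d$ has mean square $(N+1)/2$. The GSGS replaces it by a standard normal variable. The new state thus has mean square norm $(N+1)/2$ instead of $N$. We use no result of \cite{FOG}, and Theorem~\ref{thm:gap} below applies to any repair that keeps the freedom in $p(\varepsilon)$.

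The improvement of a source of samples has also been studied, in different oracle models, under the names of sampling correctors \cite{CGR} and sample amplification \cite{AGSV}.

\subsection{Contribution}

We call \emph{scan sampler} an algorithm whose output lies in the span of its solved perturbations. Our results are as follows.
\begin{itemize}
\item For scan samplers, we find the number of draws needed to remove each order in $\delta$, with its exact constant and a matching algorithm (Theorem~\ref{thm:scan}).
\item Any adaptive algorithm with $k$ calls behaves, on suitable matrices, like a scan sampler in dimension $N-2k-2$ (Theorem~\ref{thm:general}). The lower bounds therefore extend to all algorithms.
\item We find the optimal spectral gap of Markov updates whose validity does not depend on the exact perturbation law (Theorem~\ref{thm:gap}).
\end{itemize}

Several ideas are borrowed. Replacing the linear group by the triangular group in an invariance argument comes from the Hunt--Stein theory, as used in \cite{JS}. Conditioning on adaptive products through Schur complements follows \cite{BHSW}. The eigenvector formula of Ledoit and P\'ech\'e \cite{LP} suggested the thresholds, although the proofs do not use it. Expansions of orthogonal matrix integrals by integration by parts are developed in \cite{CGM}.

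\subsection{Outline}

Section~\ref{sec:scan} treats scan samplers. Section~\ref{sec:general} treats general algorithms and Gibbs updates, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendix.

\section{Scan samplers}\label{sec:scan}

\subsection{Preliminary results}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

\begin{dft}
A \emph{call} is a product $x\mapsto Qx$, a solve $b\mapsto Q^{-1}b$, or a draw, which returns a fresh $\varepsilon\sim\Nc(0,\Sigma)$ together with $Q^{-1}\varepsilon$. An algorithm chooses its calls and its output as measurable functions of earlier answers and of its own randomness. Its error is the supremum, over all positive definite $Q,\Sigma$ satisfying \eqref{eq:class}, of the TV distance between its output law and $\pi_Q$. The infimum of the error over algorithms with at most $k$ calls is denoted by $e(N,k,\delta)$.
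\end{dft}

If $Q=L\T L$, we call $Lx$ the \emph{whitened} version of $x$. The whitened target is $\Nc(0,I)$. A whitened draw $LQ^{-1}\varepsilon$ has law $\Nc(0,(I+\delta H)^{-1})$, with $H$ symmetric and $\|H\|\le1$.

\begin{dft}
A \emph{scan sampler} in dimension $n$ is a Markov kernel that maps $Z\in\R^{n\times k}$ to a vector $y\in\ran Z$. Its error is the supremum over $\|H\|\le1$ of the TV distance between the law of $y$ and $\Nc(0,I_n)$, when the columns of $Z$ are independent with law $\Nc(0,(I+\delta H)^{-1})$. The infimum of this error is denoted by $\es(n,k,\delta)$.
\end{dft}

Running a scan sampler on $OZ$, for a Haar orthogonal matrix $O$, and rotating the result back does not increase its error. The output is then $Zc$, where the law of $c$ depends only on the Gram matrix $G=Z\T Z$. The entries $G_{il}=\varepsilon_i\T Q^{-1}\varepsilon_l$ are known without $L$, so $e(N,k,\delta)\le\es(N,k,\delta)$.

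Conversely, consider an algorithm whose rules commute with all linear changes of variable. Dilating the $Q$-orthogonal complement of the solved draws leaves its data unchanged. Its queries and output therefore have no component in this complement. Thus every affine-invariant algorithm is a scan sampler.

Let $A=ZZ\T/n$, and suppose $k/n\to\alpha\in[0,1)$ and $\delta\to0$. We use two classical facts \cite{BS,DS}, which hold in probability and uniformly in $H$.
\begin{itemize}
\item The extreme nonzero eigenvalues of $A$ converge to the endpoints of $I_\alpha=[(1-\sqrt\alpha)^2,(1+\sqrt\alpha)^2]$.
\item The spectral distribution of $A$ converges to the Marchenko--Pastur law $\mu_\alpha$. It has mean $\alpha$, an atom $1-\alpha$ at $0$, and a positive density inside $I_\alpha$.
\end{itemize}
A scan sampler cannot reach the kernel of $A$, which carries the atom. What matters is how many moments of $\mu_\alpha$ can be reproduced without it. For $m\ge1$, set
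\begin{equation}\label{eq:alpha}
\alpha_{2m-1}=\Big(\frac m{m+1}\Big)^2,\qquad\alpha_{2m}=\frac m{m+2}.
\end{equation}

\begin{prop}\label{prop:moments}
Let $0<\alpha<1$ and $j\ge1$. If $\alpha>\alpha_j$, the vector of the first $j$ moments of $\mu_\alpha$ is interior to the convex hull of $\{(\lambda,\dots,\lambda^j):\lambda\in I_\alpha\}$. If $\alpha<\alpha_j$, some polynomial $p$ of degree at most $j$ satisfies $p\ge0$ on $I_\alpha$ and $\int p\,d\mu_\alpha<0$.
\end{prop}
\begin{proof}See Appendix~\ref{app:moments}.\end{proof}

\subsection{Moment matching scan sampler}

Algorithm~\ref{algo} simulates the first $j$ moments of $A$ along a uniformly random direction. It then finds, by linear programming, a direction in the span of the draws with the same moments. It does not need to know $\delta$.

\begin{algorithm}[htb]
\caption{Moment matching scan sampler of order $j$, with $k<N$ draws.}\label{algo}
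\begin{algorithmic}[1]
\State draw $\varepsilon_1,\dots,\varepsilon_k$ and set $X=[Q^{-1}\varepsilon_1,\dots,Q^{-1}\varepsilon_k]$
\State compute the eigenvalues $\lambda_i$ and orthonormal eigenvectors $c_i$ of $G/N$
\State sample $g\sim\Nc(0,I_N)$ and set $m_s=|g|^{-2}\sum_{i\le k}g_i^2\lambda_i^s$ for $1\le s\le j$
\State find a probability vector $\omega$ with $\sum_i\omega_i\lambda_i^s=m_s$ for $1\le s\le j$ (if none exists, take $\omega$ uniform)
\State sample $r\sim\chi_N$ independently and return $r\sum_i\sqrt{\omega_i/(N\lambda_i)}\;Xc_i$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:scan}
Fix $j\ge1$. Let $n\to\infty$, with $k=k_n\ge1$, $k/n\to\alpha\in[0,1)$ and $\delta=\delta_n$.
\begin{enumerate}
\item[(i)] If $\alpha>\alpha_j$ and $\delta^{j+1}\sqrt n\to0$, the error of Algorithm~\ref{algo} in dimension $n$ tends to $0$.
\item[(ii)] If $\alpha<\alpha_j$ and $\delta^{j}\sqrt n\to\infty$, then $\es(n,k,\delta)\to1$.
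\item[(iii)] If $\delta\sqrt n\to t\in(0,\infty)$, then $\es(n,k,\delta)\to\erf\big(\tfrac t4(1-2\sqrt\alpha)_+\big)$.
\end{enumerate}
\end{thm}
\begin{proof}See Appendix~\ref{app:scan}.\end{proof}

In regime (iii), the error of PO tends to $\erf(t/4)$. The best use of $\alpha n$ draws thus multiplies the effective value of $\delta$ by $(1-2\sqrt\alpha)_+$, which vanishes at a quarter of the dimension.

\section{General algorithms and Gibbs updates}\label{sec:general}

\subsection{Reduction to scan samplers}

A general algorithm can also use white noise, coordinates, and Krylov directions in $Q$ and $Q^{-1}$. The next result shows that, on some matrices, these tools reach only $2k+2$ further dimensions.

\begin{prop}\label{prop:span}
Let $N\ge2k+3$, and let $P$ be the projection on the coordinates $k+2,\dots,N-k-1$. There are random invertible matrices $L_s$, $s>0$, with the following property. Run any algorithm with at most $k$ calls on $Q=\Sigma=L_s\T L_s$. Let $y$ be its whitened output and $V_0$ the span of its whitened draws. Then, for every $\eta>0$,
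\[
\lim_{s\to\infty}\Pb\big(\dist(Py,PV_0)>\eta|y|\big)=0 .
\]
\end{prop}

\begin{thm}\label{thm:general}
For all $N\ge2k+3$ and $0<\delta<1$,
\[
\es(N-2k-2,k,\delta)\le e(N,k,\delta)\le\es(N,k,\delta).
\]
\end{thm}
\begin{proof}[Proofs]See Appendices~\ref{app:span} and~\ref{app:general}.\end{proof}

Together with Theorem~\ref{thm:scan}, these results have three consequences.
\begin{itemize}
\item If $\delta\sqrt N\to t$ and $1\le k=o(N)$, then $e(N,k,\delta)\to\erf(t/4)$. Plain PO is asymptotically optimal among all algorithms with $o(N)$ calls.
\item If $\delta^j\sqrt N\to\infty$ and $\limsup k/N<\alpha_j/(1+2\alpha_j)$, then $e(N,k,\delta)\to1$. Table~\ref{tab} lists the first cases.
\item An algorithm that makes no draw, and at most $(N-3)/2$ products and exact solves, has error $1$. This is Proposition~\ref{prop:span} with $V_0=\{0\}$.
\end{itemize}

\begin{table}[htb]
\centering
\caption{Calls needed for a vanishing error when $\delta=N^{-a}$, up to a factor $1+o(1)$.}\label{tab}
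\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcccccc}
$a$ & $>\frac12$ & $(\frac14,\frac12)$ & $(\frac16,\frac14)$ & $(\frac18,\frac16)$ & $(\frac1{10},\frac18)$ & $\delta$ fixed\\ \hline
scan samplers (necessary and sufficient) & $1$ & $N/4$ & $N/3$ & $4N/9$ & $N/2$ & $N$\\
all algorithms (necessary) & $1$ & $N/6$ & $N/5$ & $4N/17$ & $N/4$ & $N/3$
\end{tabular}
\end{table}

\subsection{Gibbs updates}

Inside a Gibbs sampler it is enough to leave $\pi_Q$ invariant. An \emph{update} receives the state $x$ and the gradient $Qx$, makes at most $k$ calls, and returns $x'$. We call it \emph{robust} if, for some $\delta>0$, it leaves $\pi_Q$ invariant for all $Q,\Sigma$ satisfying \eqref{eq:class}. Its spectral gap is
\[
\inf_f\frac{\E\,(f(x')-f(x))^2}{2\Var f(x)},\qquad x\sim\pi_Q,
\]
where $f$ ranges over the nonconstant functions in $L^2(\pi_Q)$. Let $\gamma(N,k)$ be the supremum, over robust updates, of the infimum of this gap over all instances with $\Sigma=Q$.

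\begin{thm}\label{thm:gap}
If $N\to\infty$ and $1\le k=o(N)$, then $\gamma(N,k)=(4+o(1))\,k/N$.
\end{thm}
\begin{proof}See Appendix~\ref{app:gap}.\end{proof}

The optimum is attained by a form of over-relaxation \cite{Adler} along the solved draws, which is valid for every perturbation law.

\subsection{Choice of $p(\varepsilon)$}

When $\Sigma=Q$, PO has gap $1$ with one call. By Theorem~\ref{thm:gap}, requiring validity on an arbitrarily small neighborhood of this law costs a factor of order $N$, even when the law supplied is the right one. By Theorem~\ref{thm:general}, giving up exactness does not help. Hence the two goals of \cite{FOG}, efficiency for every $Q$ and freedom in $p(\varepsilon)$, are incompatible.

The obstacle is that $\Sigma$ is seen only through draws. If products with $\Sigma$ are available, one can return $q(Q^{-1}\Sigma)Q^{-1}\varepsilon$, where $q$ is the Taylor polynomial of degree $j$ of $\lambda^{-1/2}$ at $1$. Its whitened covariance is $I+O(\delta^{j+1})$. So $j$ products with $\Sigma$ and $j$ more solves achieve what takes a scan sampler $\alpha_jN$ draws.

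\section{Conclusion}\label{sec:conclusion}

An inexact perturbation known only through draws cannot be corrected with $o(N)$ calls. For affine-invariant samplers the cost of each order of correction is given by \eqref{eq:alpha}, and the lower bounds hold for every $Q$.

Two questions remain for general algorithms. First, we locate the $j$th threshold only between $\alpha_jN/(1+2\alpha_j)$ and $\alpha_jN$. Second, the matrices of Proposition~\ref{prop:span} are extremely ill-conditioned. Some growth of $\kappa$ is necessary, in view of the polynomial samplers, but we have not shown that a polynomial growth in $N$ suffices.

\appendix

\subsection{Proof of Proposition~\ref{prop:moments}}\label{app:moments}

The Jacobi matrix of $\mu_\alpha$ has diagonal $(\alpha,1+\alpha,1+\alpha,\dots)$ and off-diagonal entries $\sqrt\alpha$ \cite{HO}. Use the variable $x=(1+\alpha-\lambda)/\sqrt\alpha$. Then $I_\alpha$ becomes $[-2,2]$ and $\mu_\alpha$ is supported in $[-2,\infty)$. The Jacobi matrix has off-diagonal entries $1$ and diagonal $(\beta,0,0,\dots)$, with $\beta=\alpha^{-1/2}$.

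By the Markov--Luk\'acs theorem \cite{Szego}, the polynomials of degree at most $j$ that are nonnegative on $[-2,2]$ are
\[
(2-x)q^2+(2+x)r^2\quad(j=2m-1),\qquad(4-x^2)q^2+r^2\quad(j=2m),
\]
with $\deg q<m$ and $\deg r\le j/2$. The term in $r$ has a positive integral unless $r=0$. Let $q_0,q_1,\dots$ be the coefficients of $q$ on the orthonormal polynomials, so that $q_i=0$ for $i\ge m$. Then
\begin{align*}
\int(2-x)q^2\,d\mu_\alpha&=(1-\beta)q_0^2+\sum_{i\ge0}(q_i-q_{i+1})^2,\\
\int(4-x^2)q^2\,d\mu_\alpha&=(2-\beta^2)q_0^2-2\beta q_0q_1+q_1^2+\sum_{i\ge0}(q_i-q_{i+2})^2 .
\end{align*}
Both forms are positive definite on $\{q_0=0\}$. On $\{q_0=1\}$, the minimum of the first is $1+1/m-\beta$. For the second, put $m_+=\lceil m/2\rceil$ and $m_-=\lfloor m/2\rfloor$. The even indices contribute a minimum of $1/m_+$ to the sum, and the odd indices a minimum of $q_1^2/m_-$ (with $q_1=0$ if $m_-=0$). Minimizing over $q_1$ gives
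\[
\frac{2m_++1}{m_+}-\beta^2\,\frac{2m_-+1}{m_-+1},
\]
which has the sign of $(m+2)/m-\beta^2$ for either parity of $m$.

In both cases the minimum has the sign of $\alpha-\alpha_j$. If it is negative, it provides $p$. If it is positive, every nonzero polynomial of degree at most $j$ that is nonnegative on $I_\alpha$ has a positive integral. The moment vector is then interior, by the separating hyperplane theorem. \qed

\subsection{Proof of Theorem~\ref{thm:scan}}\label{app:scan}

In (ii) we may decrease $\delta$ and increase $k$, so we assume there that $\delta\le n^{-1/(4j)}$ and $\alpha>0$. Then $\delta\to0$ in all three parts. We take $n$ large, and $C$ denotes constants depending only on $j$ and $\alpha$.

By Section~\ref{sec:prelim}, we may assume that the output is $Zc$, with $c$ independent of $Z$ given $G$. Condition on $G$, fix $Z_0$ with Gram matrix $G$, and put $A_0=Z_0Z_0\T/n$. The Gaussian density of $Z$ shows that $Z=UZ_0$, where $U\in SO(n)$ has Haar density proportional to
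\begin{equation}\label{eq:tilt}
\exp(-n\delta\Psi),\qquad\Psi=\tfrac12\tr(HA),\qquad A=UA_0U\T .
\end{equation}
For a unit vector $u\in\R^n$, let $\phi_u$ be the density of $v=Uu$ on the sphere. The direction of a nonzero output is $Uu$, for some $u\in\ran A_0$ independent of $U$ given $G$. We work on the event $\|A_0\|\le5$, whose probability tends to $1$.

\begin{lemma}\label{lem:poincare}
For smooth $f$, $\Var_{\phi_u}f\le(C/n)\int|\nabla f|^2\phi_u$. For a smooth positive density $\phi$,
\[
\TV(\phi,\phi_u)\le Cn^{-1/2}\sup|\nabla\log(\phi/\phi_u)| .
\]
\end{lemma}
\begin{proof}
In the Frobenius metric, $SO(n)$ has Ricci curvature $(n-2)/4$, and the Hessian of $n\delta\Psi$ has norm at most $10n\delta$. The Bakry--\'Emery criterion \cite[Section 4.4]{AGZ} gives a Poincar\'e constant $C/n$ for \eqref{eq:tilt}. It passes to $\phi_u$ because $U\mapsto Uu$ is $1$-Lipschitz. For the second claim take $f=\sqrt{\phi/\phi_u}$, and use $\TV^2\le1-(\int\sqrt{\phi\phi_u})^2=\Var_{\phi_u}f$.
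\end{proof}

\begin{lemma}\label{lem:expand}
Uniformly in $u$ and $v$,
\[
\Big|\nabla\log\phi_u(v)+n\sum_{r=1}^j\delta^rb_r(v)\Big|\le Cn\delta^{j+1},
\]
where $b_r$ depends on $u$ only through $u\T A_0^su$, $1\le s\le r$. Moreover
\[
b_1(v)=\theta_u(I-vv\T)Hv,\qquad\theta_u=\frac{n\,u\T A_0u-\tr A_0}{n-1}.
\]
\end{lemma}
\begin{proof}
Let $w\perp v$ be a unit vector. Differentiating \eqref{eq:tilt} along the rotations generated by $wv\T-vw\T$ gives
\[
w\T\nabla\log\phi_u(v)=-n\delta\,\E_\delta f_0,\qquad f_0=w\T(HA-AH)v,
\]
where $\E_\delta$ is the expectation given $Uu=v$. Under this conditioning, $A=RA_1R\T$. Here $A_1$ is a fixed conjugate of $A_0$ with $v\T A_1^sv=u\T A_0^su$ for all $s$, and $R$ has density proportional to $e^{-n\delta\Psi}$ on the stabilizer $SO(n-1)$ of $v$. Below, $\int$ is the Haar average on this group.

Let $\mathcal P_d$ be the space of polynomials of degree at most $d$ in the entries of $R$. For a skew matrix $X$, put $\partial_Xf(R)=\frac d{dt}f(e^{tX}R)|_{t=0}$, which preserves $\mathcal P_d$. For $f\in\mathcal P_d$, the function $t\mapsto f(e^{tX}R)$ is a trigonometric sum with frequencies at most $d\|X\|$. Bernstein's inequality gives
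\begin{equation}\label{eq:bernstein}
\|\partial_Xf\|_\infty\le d\,\|X\|\,\|f\|_\infty .
\end{equation}
Let $\partial_{ab}$ correspond to $X=e_ae_b\T-e_be_a\T$ in an orthonormal basis of $v^\perp$, and let $\Delta=\sum_{a<b}\partial_{ab}^2$. Then $\Delta=\E\,\partial_X^2$ for a skew $X$ with independent standard normal entries above the diagonal. Since $\E\|X\|^2\le Cn$, we get $\|\Delta f\|_\infty\le C_dn\|f\|_\infty$ on $\mathcal P_d$.

The operator $\Delta$ is symmetric in $L^2$ and its kernel consists of the constants. Its nonzero eigenvalues on $\mathcal P_d$ are among the Casimir values $\omega_\nu=-\sum_i\nu_i(\nu_i+n-1-2i)$, for nonempty partitions $\nu$ of size at most $d$ \cite{GWal}. Their number is bounded in terms of $d$, and $|\omega_\nu|\ge n/2$. Expanding the identity $\int f=\prod_\nu(1-\Delta/\omega_\nu)f$ therefore gives
\[
f-\textstyle\int f=\Delta F,\qquad F\in\mathcal P_d,\qquad\|F\|_\infty\le C_d\|f\|_\infty/n .
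\]
Integration by parts yields $\E_\delta f=\int f+\delta\,\E_\delta f^+$, where $f^+=n\sum_{a<b}\partial_{ab}\Psi\,\partial_{ab}F\in\mathcal P_{d+2}$ does not depend on $\delta$. At each point, $f^+=n\partial_YF$, where $Y$ is the compression of $HA-AH$ to $v^\perp$. As $\|Y\|\le10$, \eqref{eq:bernstein} gives $\|f^+\|_\infty\le C_d\|f\|_\infty$. Iterating with $f_{r+1}=f_r^+$,
\[
\Big|\E_\delta f_0-\sum_{r<j}\delta^r\textstyle\int f_r\Big|\le C\delta^j .
\]

For fixed $A_1$ and $H$, this shows that $\int f_r$ is the $r$th Taylor coefficient in $\delta$ of $\int f_0e^{-n\delta\Psi}/\int e^{-n\delta\Psi}$. It is thus determined by $\int f_0\Psi^s$ and $\int\Psi^s$ for $s\le r$. These are polynomials of degree at most $r+1$ in $A_1$, invariant under the stabilizer of $v$. By the first fundamental theorem of invariant theory \cite{GWal}, the invariant tensors of order less than $n-1$ are spanned by products of copies of $v$ and of the identity. So these polynomials depend on $A_1$ only through $\tr A_1^s$ and $v\T A_1^sv$, $s\le r+1$. This proves the expansion, with $w\T b_{r+1}=\int f_r$. Finally, $\int A$ equals $\theta_uvv\T$ plus a multiple of $I$, which gives $b_1$.
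\end{proof}

\emph{Proof of (i).}
Let $u_0$ have coordinates $g/|g|$ in an eigenbasis of $A_0$, so that $m_s=u_0\T A_0^su_0$. These numbers converge in probability to the moments of $\mu_\alpha$, and the $\lambda_i$ become dense in $I_\alpha$. By Proposition~\ref{prop:moments}, step 4 is feasible with probability tending to $1$, uniformly in $H$. In that case the output direction is $Uu$, with $u\T A_0^su=u_0\T A_0^su_0$ for $s\le j$. The two lemmas give
\[
\TV(\phi_u,\phi_{u_0})\le C\sqrt n\,\delta^{j+1}.
\]
The average of $\phi_{u_0}$ over the uniform vector $u_0$ is exactly the uniform law. The radius is an independent $\chi_n$ variable, so the error tends to $0$.

\emph{Proof of (ii).}
Take $H=\diag(h_i)$, where the $2\sqrt n\,h_i$ are the zeros of the Hermite polynomial of degree $n$ for the weight $e^{-x^2/2}$. Then $|h_i|<1$, and Stieltjes' relations \cite{Szego} read $\frac1n\sum_{l\ne i}(h_i-h_l)^{-1}=2h_i$. Hence, for smooth $\psi$,
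\[
\frac1n\sum_{l\ne i}\frac{\psi(h_i)+\psi(h_l)}{h_i-h_l}=(\mathcal S\psi)(h_i),\qquad
(\mathcal S\psi)(h)=4h\psi(h)+\frac{\psi'(h)}n-\frac1n\sum_l\frac{\psi(h)-\psi(h_l)}{h-h_l}.
\]
The operator $\mathcal S$ is bounded from $C^{r+1}[-1,1]$ to $C^r[-1,1]$, uniformly in $n$. Define
\[
\psi_0=1,\qquad\psi_{s+1}(h)=-\frac1\delta(\mathcal S\psi_s)(h)+\frac{k/n}{1+\delta h}\,\psi_s(h).
\]
Then $\|\psi_s\|_\infty\le C\delta^{-s}$ for $s\le j$. We claim that $M_s=\E[U\T\psi_s(H)U\mid G]$ is close to $A_0^s$.

Let $o_i=U\T e_i$, so that $A_{il}=o_i\T A_0o_l$. Integration by parts in \eqref{eq:tilt}, along the rotation $\dot o_i=o_l$, $\dot o_l=-o_i$, gives for $i\ne l$
\[
\E[o_lo_l\T-o_io_i\T\mid G]=n\delta(h_i-h_l)\,\E[A_{il}\,o_io_l\T\mid G].
\]
Substituting this in $M_sA_0=\sum_{i,l}\psi_s(h_i)\E[A_{il}\,o_io_l\T\mid G]$, we obtain
\[
M_sA_0-M_{s+1}=\sum_i\psi_s(h_i)\,\E\Big[\Big(A_{ii}-\frac{k/n}{1+\delta h_i}\Big)o_io_i\T\Bigm|G\Big].
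\]
Unconditionally, $n(1+\delta h_i)A_{ii}\sim\chi_k^2$. So for $s<j$ the right side has expected operator norm at most $C\delta^{1-j}\sqrt{\log n/n}$, which tends to $0$. By induction, $\|M_s-A_0^s\|\to0$ in probability for $s\le j$.

Let $p=\sum_sp_s\lambda^s$ be given by Proposition~\ref{prop:moments}, scaled so that $\int p\,d\mu_\alpha=-2$. Put $\psi=\sum_sp_s\psi_s$ and $M=\sum_sp_sM_s$. Then $\|M-p(A_0)\|\to0$ in probability, and taking traces gives $\tr\psi(H)/n\to-2$.

For a uniform direction $v$, the statistic $v\T\psi(H)v$ has mean $-2+o(1)$ and variance at most $C\delta^{-2j}/n\to0$. Under $\phi_u$ its variance obeys the same bound, by Lemma~\ref{lem:poincare}. If $u\in\ran A_0$, its mean is
\[
u\T Mu=u\T p(A_0)u+o(1)\ge-o(1),
\]
because $p\ge0$ on $I_\alpha$. The set $\{y:y\T\psi(H)y<-|y|^2\}$ therefore has probability tending to $1$ under the target, and to $0$ under the output law.

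\emph{Proof of (iii).}
By Lemma~\ref{lem:expand} with $j=1$ and Lemma~\ref{lem:poincare}, $\phi_u$ is within $C\sqrt n\,\delta^2\to0$ in TV of the density proportional to $e^{-\theta_u\zeta}$, where
\[
\zeta(v)=\tfrac12n\delta\,(v\T Hv-\tr H/n).
\]
Given any sequence of matrices $H$, pass to a subsequence on which the variance of their eigenvalues converges to some $\varsigma^2\le1$. Under the uniform law, $\zeta$ then converges to $\Nc(0,\sigma^2)$ with $\sigma^2=t^2\varsigma^2/2$, by the central limit theorem. Its exponential moments are bounded, by concentration on the sphere. So, uniformly for bounded $\theta$, the tilt $e^{-\theta\zeta}$ makes $\zeta$ asymptotically $\Nc(-\theta\sigma^2,\sigma^2)$, and its TV distance to the uniform law tends to $\erf(|\theta|\sigma/\sqrt8)$.

For $u\in\ran A_0$ we have $\theta_u\ge\theta_*-o(1)$, where $\theta_*=(1-\sqrt\alpha)^2-\alpha=1-2\sqrt\alpha$. Equality holds in the limit for the eigenvector of the smallest nonzero eigenvalue. If $\alpha\le1/4$, this eigenvector with an independent $\chi_n$ radius gives the upper bound. For the lower bound, take $H$ with alternating eigenvalues $\pm1$ and use the event $\{\zeta<-\theta_*\sigma^2/2\}$, counting $y=0$ in it. If $\alpha>1/4$, apply (i) with $j=1$. \qed

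\subsection{Proof of Proposition~\ref{prop:span}}\label{app:span}

Here $N$ and $k$ are fixed, and limits are taken as $s\to\infty$.

\emph{Step 1: the random matrix.}
Let $L=DT$, with $D=\diag(e^{t_i})$ and $T$ unit upper triangular. The $t_i\sim\Nc(-is^3,s^2)$ and the entries $T_{il}\sim\Nc(0,1)$, $i<l$, are independent. Let $\chi$ be their joint density. The Jacobian of the Cholesky factorization shows that $Q=L\T L$ has Lebesgue density
\[
f(Q)=2^{-N}\chi\prod_{i=1}^N(\det Q_{[i]})^{-1},
\]
where $Q_{[i]}$ is the leading $i\times i$ block.

Let $S$ be symmetric, with $\tr S=0$ and $\|S\|\le1$, and consider the variation $\dot Q=L\T SL$. It corresponds to $\dot t_i=S_{ii}/2$ and $\dot T=D^{-1}S_+DT$, where $S_+$ is the strictly upper part of $S$. The derivative of $\log\chi$ is therefore bounded in absolute value by
\[
\Xi=C_N\Big(s^{-2}\sum_i|t_i+is^3|+\|T\|^2\sum_{i<l}e^{t_l-t_i}\Big),
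\]
and $\E\,\Xi\to0$. The derivative of $\log\det Q_{[i]}$ is $S_{11}+\dots+S_{ii}$. Hence
\begin{equation}\label{eq:score}
\Big|\partial_{\dot Q}\log f-\sum_ii\,S_{ii}\Big|\le\Xi .
\end{equation}

\emph{Step 2: the posterior.}
Condition on the randomness of the algorithm. Append a final product applied to the output, and discard any call whose answer follows by linearity from earlier ones. Before each call, the history gives matrices $X$ and $Y=QX$ with at most $k$ independent columns. The known decomposition $\R^N=\ran X\oplus\ker Y\T$ is $Q$-orthogonal. So the only unknown is the restriction $K$ of the form $Q$ to $\ker Y\T$, a space of dimension $d\ge2$.

We claim that the conditional density of $K$ on the positive definite cone is proportional to $f(Q)(\det K)^p$, for some $p$ determined by the history. Each type of call preserves this form.
\begin{itemize}
\item A product reveals the first column of $K$ in a known basis. The new unknown is the Schur complement, which is a translate of the remaining block. Its determinant is a known multiple of $\det K$.
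\item A solve does the same for $K^{-1}$, and the Jacobian of matrix inversion is a power of the determinant.
\item A draw reveals $x\sim\pi_Q$, which multiplies the density by $(\det Q)^{1/2}e^{-x\T Qx/2}$. It then reveals the product $Qx$, after which the exponential factor is known.
\end{itemize}

\emph{Step 3: one product.}
Let $F$ be the span of the first $k+1$ coordinate vectors, so that $LF=F$. Put $V=\ran(LX)$, and let $M:F\to V^\perp$ be the orthogonal projection. Fix $0<\eta<1$, and let $W\subset V^\perp$ be the sum of the eigenspaces of $MM\T$ with eigenvalue at most $\eta^2$. Orthogonal projections are written $P_W$, $P_F$, and so on.

Suppose the next call is a product at $x$. Subtracting a known vector, we may take $x\in\ker Y\T$, so that $z=Lx/|Lx|\in V^\perp$. We show that
\begin{equation}\label{eq:key}
\E\big[|P_Wz|^2\,;\ \text{the call is a product}\big]\le\pi N\eta+\tfrac\pi2\E\,\Xi .
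\end{equation}

By counting dimensions, there is a nonzero $a\in F\cap\ker Y\T$ that depends only on the history. Put $\hat a=La/|La|\in F\cap V^\perp$. Then $MM\T\hat a=\hat a$, so $W\perp\hat a$. Write
\[
Q=\bar Q+\ell\ell\T,\qquad\ell=L\T\hat a=Qa/\sqrt{a\T Qa},
\]
and condition also on $\bar Q$ and on $\ell\T a$. In a basis of $\ker Y\T$ starting with $a$, this is one step of the Cholesky factorization of $K$. Its Jacobian and $\det K$ depend only on the conditioned quantities. So $\ell$ has density proportional to $f(\bar Q+\ell\ell\T)$ on the affine space defined by $X\T\ell=0$ and the given value of $\ell\T a$.

The map $x\mapsto P_{\hat a^\perp}Lx$ is an isometry from $\R^N/\R a$, equipped with the form $\bar Q$, onto $\hat a^\perp$. It sends $\ran X$ to $V$ and $F$ to $F\cap\hat a^\perp$, and these two subspaces determine $W$. Therefore $\rho=|P_WLx|$ is fixed by the conditioning. If $\rho=0$, there is no contribution to \eqref{eq:key}. Otherwise put $\hat w=P_WLx/\rho$. The linear form $w=L\T\hat w$ is fixed by the conditioning for the same reason. It satisfies $X\T w=0$, $w\T a=0$ and $w\T x=\rho$.

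We may thus differentiate along the lines $\ell\mapsto\ell+tw$. This gives $\dot Q=L\T SL$ with $S=\hat a\hat w\T+\hat w\hat a\T$. Since $\hat a\in F$ and $|P_F\hat w|\le\eta$, \eqref{eq:score} yields $|\partial_t\log f|\le2N\eta+\Xi$. The variable $\xi=\ell\T x/\rho$ has $\partial_t\xi=1$, and $|Lx|^2\ge\rho^2(1+\xi^2)$. Integrating by parts on each line, under the conditional law,
\[
\E|P_Wz|^2\le\E\frac1{1+\xi^2}=-\E[\arctan(\xi)\,\partial_t\log f]\le\tfrac\pi2\,\E(2N\eta+\Xi).
\]
There are no boundary terms, since the density and its derivative are integrable on almost every line. Averaging proves \eqref{eq:key}.

For a solve, exchange $Q$ with $Q^{-1}$, $X$ with $Y$, and $L$ with $L^{-\mathsf T}$. This last matrix preserves the span $F'$ of the last $k+1$ coordinate vectors. The variation $L^{-1}SL^{-\mathsf T}$ of $Q^{-1}$ corresponds to $\dot Q=-L\T SL$, so \eqref{eq:score} applies again. Hence \eqref{eq:key} holds for solves, with $F'$ in place of $F$.

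\emph{Step 4: induction on the calls.}
Let $r$ be the number of products made so far, and $\sigma$ the $r$th smallest singular value of $M$, with $\sigma=0$ if $r=0$. We show that $\sigma\to0$ in probability after each call. Solves and draws enlarge $V$, and so cannot increase $\sigma$.

A product replaces $M$ by $M'=(I-zz\T)M$. Suppose that $\sigma\le\eta$ and $|P_Wz|<1$. Let $F_\eta\subset F$ be spanned by the right singular vectors with singular value at most $\eta$, so that $\dim F_\eta\ge r$. We can write $z-P_Wz=Mh$ with $0\ne h\in F$ and $h\perp F_\eta$. Then
\[
|M'h|=|Mh|\,|P_Wz|\le|h|\,|P_Wz| .
\]
So $M'$ has norm at most $\eta+|P_Wz|$ on $F_\eta\oplus\R h$, which has dimension at least $r+1$. The new value of $\sigma$ is therefore at most $\eta+|P_Wz|$, and this also holds trivially if $|P_Wz|=1$. By \eqref{eq:key}, letting $s\to\infty$ and then $\eta\to0$ completes the induction. The same argument applies to the solves and $F'$.

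\emph{Step 5: conclusion.}
At the end, $y\in V$ and $\dim V=\dim V_0+r+r'$, where $r'$ is the number of solves. By Step 4, there are subspaces of $F$ and $F'$, of dimensions $r$ and $r'$, whose unit vectors are within $o(1)$ of $V$. They are mutually orthogonal and $P$ vanishes on them. Their projection on $V$ is thus, with probability tending to $1$, a subspace $V_1$ of dimension $r+r'$, and $\|P|_{V_1}\|\to0$ in probability.

If $\dim V_0$ is at least the rank of $P$, then almost surely $PV_0=\ran P$ and there is nothing to prove. Otherwise, regard the $k$ whitened draws as generated in advance. They are standard Gaussian vectors, so $|Pv|\ge c_0|v|$ on $V_0$, for a random $c_0>0$ whose law does not depend on $s$. With probability tending to $1$ we then have $V=V_0\oplus V_1$. Write $y=v_0+v_1$ accordingly. The inequalities $c_0|v_0|\le|y|+o(1)|v_1|$ and $|v_1|\le|y|+|v_0|$ give $|v_1|=O(|y|)$ in probability. Hence $\dist(Py,PV_0)\le|Pv_1|=o(|y|)$ in probability. \qed

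\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}

The upper bound was shown in Section~\ref{sec:prelim}. For the lower bound, take an algorithm with error $e$, and put $n=N-2k-2$. For a symmetric $n\times n$ matrix $H$ with $\|H\|\le1$, run it on
\begin{equation}\label{eq:instances}
Q=L_s\T L_s,\qquad\Sigma=L_s\T\diag\big(I,(I_n+\delta H)^{-1},I\big)L_s ,
\end{equation}
where the middle block acts on $\ran P$. These instances satisfy \eqref{eq:class}. Generate the $k$ whitened draws in advance, and let $Z\in\R^{n\times k}$ be their middle block. The law of $Z$ does not depend on $s$, and the conditional law of the whitened output $y$ given $Z$ does not depend on $H$.

Regard $y$ as a point of the compact space $\R^N\cup\{\infty\}$. Choose a sequence $s\to\infty$ along which the law of $(Z,y)$ for $H=0$ converges weakly. The limit defines a kernel from $Z$ to $y$. By Proposition~\ref{prop:span}, it satisfies $Py\in\ran Z$ almost surely on $\{y\ne\infty\}$.

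For any other $H$, the law of $(Z,y)$ is obtained by multiplying by a continuous integrable function of $Z$ that does not depend on $s$. These laws therefore converge too, with the same limiting kernel. Since TV is weakly lower semicontinuous, the limiting law of $y$ is within $e$ of $\Nc(0,I_N)$ for every $H$. Returning $Py$, or $0$ when $y=\infty$, gives a scan sampler with error at most $e$. \qed

\subsection{Proof of Theorem~\ref{thm:gap}}\label{app:gap}

\emph{Upper bound.}
At stationarity the pair $(x,Qx)$ is one exact draw. Apply Proposition~\ref{prop:span} with $k+1$ calls, so that $P$ has rank $n=N-2k-4$. Let $u$ and $u'$ be the directions of $PL_sx$ and $PL_sx'$. Let $Z$ be the middle block of the $k$ other draws, $A=ZZ\T/n$, and $P_Z$ the projection on $\ran Z$.

By robustness, $u'$ is uniform on the instances \eqref{eq:instances} for all small $\delta$. For traceless $H$, differentiating $\E[u'^{\mathsf T}Hu']=0$ at $\delta=0$ gives $\E[\tr(HA)\,u'^{\mathsf T}Hu']=0$. Summing over an orthonormal basis of the traceless symmetric matrices, we find that for $\Sigma=Q$
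\[
\E[u'^{\mathsf T}Au']=\E\tr A/n=k/n .
\]
For fixed $\eta>0$, the nonzero eigenvalues of $A$ exceed $1-\eta$, except with probability exponentially small in $n$ \cite{DS}. Hence $\E|P_Zu'|^2\le(1+o(1))k/n$, uniformly in $s$. By independence, $\E|P_Zu|^2=k/n$.

As $s\to\infty$, the distance from $u'$ to $\R u+\ran Z$ tends to $0$ in probability. Let $\vartheta$ be the angle between the lines $\R u$ and $\R u'$. Comparing both with the line spanned by $u-P_Zu$ gives $\sin\vartheta\le|P_Zu|+|P_Zu'|+o(1)$. Therefore
\[
\limsup_{s\to\infty}\E\sin^2\vartheta\le(4+o(1))\,k/n .
\]
For each $Q$, use the entries of $uu\T$ as test functions. Their variances sum to $1-1/n$ and their squared increments sum to $2\sin^2\vartheta$. The infimum of the gap over $Q$ is thus at most $\E\sin^2\vartheta/(1-1/n)$.

\emph{Lower bound.}
Consider the following update. Reverse the $Q$-orthogonal projection of $x$ on the span of $k$ solved draws, multiply the result by a random sign, and replace its $Q$-norm by an independent $\chi_N$ variable. All the inner products needed are known. For each value of the draws this preserves $\pi_Q$, so the update is robust.

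When $\Sigma=Q$, it commutes with rotations in whitened coordinates. It averages out the radius and annihilates odd functions. The reflection turns $x$ by an angle $\vartheta$ with $\cos\vartheta=1-2B$, where $B\sim\mathrm{Beta}(k/2,(N-k)/2)$. By the Funk--Hecke formula and Laplace's integral for Gegenbauer polynomials, the eigenvalue on spherical harmonics of even degree $l\ge2$ is $\E(\cos\vartheta+\mathrm i\,\tau\sin\vartheta)^l$. Here $\tau$ is one coordinate of an independent uniform unit vector of $\R^{N-1}$. The modulus of this eigenvalue is at most $\E(\cos^2\vartheta+\tau^2\sin^2\vartheta)$. The gap is therefore at least
\[
\frac{N-2}{N-1}\,\E\,[4B(1-B)]=\frac{N-2}{N-1}\cdot\frac{4k(N-k)}{N(N+2)}=(4+o(1))\frac kN ,
\]
which completes the proof. \qed

\end{document}
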